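# INEXACT NEWTON DOGLEG METHODS AT SINGULAR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pawlowski, Simonis, Walker, and Shadid proved that, under an angle condition on the Cauchy directions, inexact Newton dogleg iterates for $F(x)=0$ converge to any limit point at which the Jacobian is nonsingular. Under the same angle condition, we extend their theorem to singular solutions, for a method that includes theirs and cannot halt at a nonstationary point. The main result concerns iterates converging to a solution of a smooth system with a one-dimensional null space and finite multiplicity $m$. Let $F$ vanish to order $q$ along the null direction. If $q=m$, the convergence is linear. If $q<m$, the error either decays linearly or has exact order $k^{-3/(2(m-q))}$. The second case occurs from an open set of starting points, provided the radii are bounded so that no other solution on the null line is within reach. These conclusions hold for all forcing terms bounded away from one and all admissible step selections. The upper bounds extend to larger null spaces under nondegeneracy conditions. For analytic $F$ and LSQR steps with forcing terms also bounded away from zero, the iterates converge to any limit point that solves the system, whatever the Jacobian there.

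**Key words.** dogleg methods, trust-region methods, inexact Newton methods, singular solutions, rates of convergence, LSQR

**AMS subject classifications.** 65H10, 65F10

## 1. Introduction.

We consider the numerical solution of

$$F(x)=0 \tag{1.1}$$

for a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$. At an iterate $x_k$, an *inexact Newton method* [8] computes a step with

$$\|F(x_k)+F'(x_k)s_k^{\rm IN}\|\le\eta_k\|F(x_k)\|,\qquad 0\le\eta_k\le\eta_{\max}<1. \tag{1.2}$$

A *dogleg* globalization [21] selects the actual step, within a trust region, from the polygonal curve that runs from $0$ through a Cauchy point to $s_k^{\rm IN}$.

Pawlowski, Simonis, Walker, and Shadid [20] analyzed a general method of this kind, Algorithm INDL. They assume that the Cauchy directions make uniformly acute angles with the steepest-descent directions. Their main result [20, Th. 2.1] says that each limit point $x_*$ of an infinite run is a stationary point of $\|F\|$. If $F'(x_*)$ is nonsingular, then $x_*$ solves (1.1), the iterates converge to it, and inexact Newton steps are eventually acceptable. At a *singular* solution, the theorem gives neither convergence nor a rate. Moreover, the algorithm halts when a step fails at a prescribed minimum radius.

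Earlier work on singular solutions falls into three groups. The first treats Newton's method locally. Under regularity conditions on higher derivatives, it converges linearly from a cone or starlike domain with vertex at the solution [22], [13], [7]; see [16] for inexact steps and [14] for irregular singularities. Closest to our subject, Fischer, Izmailov, and Solodov [12] showed that a linesearch globalization can retain this behavior. These results require an iterate in a suitable domain, which a globalized method need not enter.

The second group replaces nonsingularity by an error bound $\operatorname{dist}(x,F^{-1}(0))\le C\|F(x)\|^{1/\mu}$ and uses regularized steps [23], [2], [17]. The superlinear rates obtained there require $\mu<2$, which is impossible at an isolated singular solution of a smooth system [2, Prop. 1].

The third group uses the Łojasiewicz gradient inequality [1], [3], [2]. When $\|F\|$ grows with order $m$ away from an isolated solution, the standard error estimate of this theory is $O(k^{-1/(2m-2)})$. For $m=2$, Davis, Drusvyatskiy, and Jiang [6] obtained nearly linear convergence of gradient descent with a special step-size schedule. They work with a manifold called the *Morse ravine*, which we also use.

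Our goal is to determine what the dogleg method does at a singular solution. Suppose that $F$ is smooth and $F'(x_*)$ has a one-dimensional null space. Let $F$ vanish to finite order $m$ along the ravine and to order $q$ along its tangent line. We prove that every run converging to $x_*$ does so linearly if $q=m$. If $q<m$, it either converges linearly or satisfies

$$c\,k^{-3/(2(m-q))}\le\|x_k-x_*\|\le C\,k^{-3/(2(m-q))}. \tag{1.3}$$

Nothing is assumed about the direction of approach, and the forcing terms need only satisfy (1.2). The exponent in (1.3) is more than three times the Łojasiewicz rate exponent above. It is attained for every pair $q<m$, even on problems for which Newton's method without globalization converges linearly. To our knowledge, neither bound in (1.3) was previously known.

In section 2, we state the method and extend [20, Th. 2.1] by two convergence criteria for singular solutions. Section 3 contains the main result on rates. Section 4 gives examples concerning sharpness, and section 5 is a summary.

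## 2. The modified method.

Let $\|\cdot\|$ be the norm of an inner product $\langle\cdot,\cdot\rangle$, and let $^*$ denote the adjoint. The steepest-descent direction of $f=\frac12\|F\|^2$ is $d(x)=-F'(x)^*F(x)$, and $x$ is *stationary* if $d(x)=0$. Put $r_k=\|F(x_k)\|$, $J_k=F'(x_k)$, and

$$\mathit{ared}_k(s)=r_k-\|F(x_k+s)\|,\qquad \mathit{pred}_k(s)=r_k-\|F(x_k)+J_ks\|.$$

Given a direction $\hat d_k$, the Cauchy point $\hat s_k^{\rm CP}$ minimizes $\|F(x_k)+J_ks\|$ over multiples of $\hat d_k$. The dogleg curve $\Gamma_k$ is the polygonal path through $0$, $\hat s_k^{\rm CP}$, and $s_k^{\rm IN}$. **Throughout the paper we assume the angle condition of [20]:** for some $\epsilon\in(0,1]$ and all $k$,

$$\langle\hat d_k,d(x_k)\rangle\ge\epsilon\|\hat d_k\|\,\|d(x_k)\|,\qquad \hat d_k\neq0. \tag{2.1}$$

The main change from Algorithm INDL is that the fixed minimum radius becomes a floor $\lambda$, which is lowered when the model predicts badly.

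**Algorithm DL.** Dogleg method with an adaptive floor

> Let $x_0$, $\eta_{\max}\in[0,1)$, $0<t\le\bar t<1$, $0<\beta\le\theta<1$, and $0<\lambda\le\delta$ be given.
>
> For $k=0,1,\dots$ do:
>
> 1. If $d(x_k)=0$, stop. Otherwise choose $\hat d_k$ and evaluate $\hat s_k^{\rm CP}$.
> 2. Choose $\eta_k$ and $s_k^{\rm IN}$ satisfying (1.2). If this is impossible, put $s_k^{\rm IN}=\hat s_k^{\rm CP}$.
> 3. Choose $s\in\Gamma_k$ with $\min\{\lambda,\|s_k^{\rm IN}\|\}\le\|s\|\le\delta$.
> 4. If $\mathit{ared}_k(s)<\bar t\,\mathit{pred}_k(s)$, update $\lambda\leftarrow\min\{\lambda,\beta\|s\|\}$.
> 5. If $\mathit{ared}_k(s)<t\,\mathit{pred}_k(s)$, replace $\delta$ by any number in $[\lambda,\theta\delta]$ and return to 3.
> 6. Set $s_k=s$ and $x_{k+1}=x_k+s_k$. Replace $\delta$ by any number in $[\lambda,\infty)$.

We call $s$ *poor* if the inequality in step 4 holds. After a poor trial step, $\lambda\le\beta\delta$, so the interval in step 5 is nonempty.

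Every infinite sequence of Algorithm INDL is a sequence of Algorithm DL: take $\lambda=\delta_{\min}$ and $\bar t=t$, and begin each iteration with the radius and step that INDL finally accepts. Standard radius rules are also covered if they shrink $\delta$ only after a poor step $s$, and never below $\beta\|s\|$.

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the iteration index, the point, and the step. We write $A\asymp B$ if also $B\lesssim A$. Convergence to a solution is called *linear* if $r_k\to0$ Q-linearly and $x_k\to x_*$ R-linearly.

Either of two conditions can replace nonsingularity. The first concerns a solution $x_*$, the null space $N$ of $F'(x_*)$, and a bound $\Delta<\infty$ on the radii:

$$F(x_*+s)\ne0\quad\text{for all } s\in N \text{ with } 0<\|s\|\le\Delta. \tag{2.2}$$

The second concerns the linear solver. We call the inexact Newton steps *short* if there are $M\ge1$ and $\eta_0\in(0,\eta_{\max}]$ such that, for all $k$,

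$$\|s_k^{\rm IN}\|\le M\|s\|\quad\text{whenever}\quad\|F(x_k)+J_ks\|\le\eta_0r_k. \tag{2.3}$$

Corollary 2.4 shows that truncated LSQR gives short steps.

**THEOREM 2.1.** *Let $F$ be continuously differentiable, and let $x_*$ be a limit point of an infinite sequence $\{x_k\}$ produced by Algorithm DL under (2.1).*

(a) *The point $x_*$ is stationary.*

(b) *If $F'(x_*)$ is nonsingular, then $F(x_*)=0$ and $x_k\to x_*$. For large $k$, no point of $\Gamma_k$ is poor, and $s_k^{\rm IN}$ is admissible in step 3.*

(c) *If $x_*$ is an isolated solution, $\delta\le\Delta$ throughout, and (2.2) holds, then $x_k\to x_*$.*

(d) *If $F(x_*)=0$, $F$ is real analytic near $x_*$, and the steps are short, then $x_k\to x_*$ and $\sum\|s_k\|<\infty$. There is $\mu\ge2$ such that the convergence is linear if $\mu=2$, and*

$$\|x_k-x_*\|=O(k^{-1/(\mu-2)}),\qquad r_k=O(k^{-\mu/(\mu-2)})\qquad\text{if }\mu>2.$$

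*Any $\mu\ge2$ for which $\|F(x)\|\gtrsim\|x-x_*\|^\mu$ near $x_*$ may be used.*

*Remark* 1. Parts (a) and (b) contain [20, Th. 2.1]. Their proofs follow familiar trust-region reasoning [11], [5]. Part (c) adapts the usual argument for isolated limit points; compare [18].

*Remark* 2. In (d), the solution need not be isolated, and there is no condition on the rank of $F'$.

It is convenient to use the concave quadratic

$$P_k(s)=r_k^2-\|F(x_k)+J_ks\|^2=2\langle d(x_k),s\rangle-\|J_ks\|^2.$$

**LEMMA 2.2.** *Let $d=d(x_k)\neq0$ and $c_0=\min\{\epsilon^2,1-\eta_{\max}^2\}$. For every $s\in\Gamma_k$,*

$$P_k(s)\ge c_0\|d\|\min\Big\{\|s\|,\frac{\|d\|}{\|J_k\|^2}\Big\},\qquad P_k(s_k^{\rm IN})\ge c_0\frac{\|d\|^2}{\|J_k\|^2}, \tag{2.4}$$

$$P_k(s)\ge\frac\epsilon2\,\frac{\|s\|}{\|s_k^{\rm IN}\|}\,P_k(s_k^{\rm IN}). \tag{2.5}$$

*Proof.* Normalize $\|\hat d_k\|=1$ and put $\gamma=\langle\hat d_k,d\rangle\ge\epsilon\|d\|$. Then $\hat s_k^{\rm CP}=\gamma\hat d_k/\|J_k\hat d_k\|^2$. Hence $P_k(s)\ge\gamma\|s\|$ on the first leg, and $P_k(\hat s_k^{\rm CP})\ge\gamma^2/\|J_k\|^2$. If (1.2) holds, then $P_k(s_k^{\rm IN})\ge(1-\eta_{\max}^2)r_k^2$, where $r_k\ge\|d\|/\|J_k\|$. Thus $P_k\ge c_0\|d\|^2/\|J_k\|^2$ at both ends of the second leg, and concavity gives (2.4).

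Since $P_k(s_k^{\rm IN})\le2\|d\|\|s_k^{\rm IN}\|$, inequality (2.5) holds on the first leg. It also holds at $s_k^{\rm IN}$. Its left side is concave and its right side is convex, so it holds on the second leg. □

We record four facts for repeated use.

First, $\mathit{pred}_k(s)\ge P_k(s)/(2r_k)$ on $\Gamma_k$. By (2.4) and differentiability, sufficiently small steps on $\Gamma_k$ are not poor. So the inner loop is finite, and the algorithm stops only at a stationary point. Also, if $\mu\ge1$ and $\rho_k=r_k^{1/\mu}$, then

$$\tfrac t2P_k(s_k)\le r_k^2-r_{k+1}^2\le2\mu\rho_k^{2\mu-1}(\rho_k-\rho_{k+1}). \tag{2.6}$$

Second, let $\sigma_k>0$ be nonincreasing, and suppose that for $k\ge K$ no $s\in\Gamma_k$ with $\|s\|\le\sigma_k$ is poor. If $\lambda_K$ is the floor at the start of iteration $K$, then steps 3 and 4 give

$$\|s_k\|\ge\min\{\lambda_K,\ \beta\sigma_k,\ \|s_k^{\rm IN}\|\},\qquad k\ge K. \tag{2.7}$$

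Third, for positive $\rho_k$ and $\nu>1$,

$$\rho_k-\rho_{k+1}\gtrsim\rho_k^\nu\quad\text{implies}\quad\rho_k=O(k^{-1/(\nu-1)}). \tag{2.8}$$

Indeed, convexity gives $\rho_{k+1}^{1-\nu}-\rho_k^{1-\nu}\ge(\nu-1)\rho_k^{-\nu}(\rho_k-\rho_{k+1})\gtrsim1$. For $\nu=1$, the same hypothesis gives Q-linear decay.

Fourth, if $\mathcal B$ is a ball centered at a limit point $x_*$, then

$$\sum_{x_k\in\mathcal B}\|s_k\|<\infty\quad\text{implies}\quad x_k\to x_*. \tag{2.9}$$

To see this, choose $K$ so that $\|x_K-x_*\|$ and the tail of the sum are both less than half the radius. The iterates then stay in $\mathcal B$ and form a Cauchy sequence.

*Proof of Theorem* 2.1. (a) Suppose that $d(x_*)\ne0$. By (2.4), there is a ball $\mathcal B$ about $x_*$ such that $P_k(s)\gtrsim\min\{\|s\|,1\}$ on $\Gamma_k$ and $P_k(s_k^{\rm IN})\gtrsim1$ whenever $x_k\in\mathcal B$. Since $\sum P_k(s_k)<\infty$ by (2.6), it follows from (2.9) that $x_k\to x_*$.

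Now $\mathit{ared}_k(s)-\mathit{pred}_k(s)=o(\|s\|)$ uniformly in $k$, so (2.7) applies with constant $\sigma_k$. Moreover, $\|s_k^{\rm IN}\|\ge P_k(s_k^{\rm IN})/(2\|d(x_k)\|)\gtrsim1$. Thus $\|s_k\|\gtrsim1$, which contradicts convergence.

(b) and (d). In case (b), stationarity gives $F(x_*)=0$, and we set $\mu=1$. In case (d), we take $\mu$ from Lemma 2.3 below. Put $\rho_k=r_k^{1/\mu}$. In both cases, for $x_k$ in some ball about $x_*$, condition (1.2) holds and $\|s_k^{\rm IN}\|\lesssim\rho_k$. In (b) this follows from $\|J_ks_k^{\rm IN}\|\le2r_k$, and in (d) from (2.3) and Lemma 2.3. For such $k$, (2.5) and (2.6) give

$$P_k(s)\gtrsim\rho_k^{2\mu-1}\|s\|\ \text{ on }\Gamma_k,\qquad \rho_k-\rho_{k+1}\gtrsim\|s_k\|. \tag{2.10}$$

By (2.9), $x_k\to x_*$, and $\|x_k-x_*\|\le\sum_{j\ge k}\|s_j\|\lesssim\rho_k$ for large $k$. Since $P_k\le r_k^2$, (2.10) also gives $\|s\|\lesssim\rho_k$ and $\mathit{pred}_k(s)\gtrsim\rho_k^{\mu-1}\|s\|$ on $\Gamma_k$.

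In case (b), the model error is $o(\|s\|)$, so eventually no point of $\Gamma_k$ is poor. The floor is then constant, and $\|s_k^{\rm IN}\|\le\lambda\le\delta$ for large $k$.

In case (d), the model error is $O(\|s\|^2)$, so (2.7) applies with $\sigma_k$ a small multiple of $\rho_k^{\mu-1}$. Thus, for large $k$, either $\|s_k\|\gtrsim\rho_k^{\mu-1}$ or $\|s_k\|\ge\|s_k^{\rm IN}\|$. In the first case, (2.10) gives $\rho_k-\rho_{k+1}\gtrsim\rho_k^{\mu-1}$. In the second, (2.5) and (2.6) give $\rho_k-\rho_{k+1}\gtrsim\rho_k\ge\rho_k^{\mu-1}$. The rates follow from (2.8).

(c) Let $\mathcal B$ be a closed ball about $x_*$ containing no other solution. We claim that there is $\tau>0$ such that

$$x\in\mathcal B,\quad\|s\|\le\Delta,\quad\max\{\|F(x)+F'(x)s\|,\|F(x+s)\|\}\le\|F(x)\|\le\tau\quad\Longrightarrow\quad x+s\in\mathcal B. \tag{2.11}$$

Otherwise, take counterexamples with $\tau\to0$. Along a subsequence, $x\to x_*$ and $s\to\bar s$ with $0<\|\bar s\|\le\Delta$. In the limit, $F'(x_*)\bar s=0$ and $F(x_*+\bar s)=0$, contrary to (2.2). Since $r_k\downarrow0$, the iterates eventually remain in $\mathcal B$. As $\mathcal B$ can be arbitrarily small, $x_k\to x_*$. □

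The lemma used in (d) is a vector analogue of the Bochnak–Łojasiewicz inequality [4], and it is proved by the customary curve-selection argument. We need these facts about globally subanalytic sets [9], [10]:

- The class contains semialgebraic sets and graphs of analytic maps restricted to closed balls, and it is closed under first-order definitions.
- If $z$ lies in the closure of such a set $X$, there is an analytic curve $\xi$ with $\xi(0)=z$ and $\xi(\tau)\in X$ for small $\tau>0$.
- If a function $\psi(\tau)$ has such a graph and tends to $0$ as $\tau\downarrow0$, then $\psi(\tau)=O(\tau^\gamma)$ for some $\gamma>0$.

**LEMMA 2.3.** *Let $F$ be analytic near a solution $x_*$, let $\eta_0\in(0,1)$, and put*

$$L(x)=\inf\{\|s\|:\|F(x)+F'(x)s\|\le\eta_0\|F(x)\|\}.$$

*Then $L(x)\lesssim\|F(x)\|^{1/\mu}$ near $x_*$ for some $\mu\ge2$. This holds for any $\mu$ such that $\|F(x)\|\gtrsim\|x-x_*\|^\mu$ near $x_*$.*

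*Proof.* We first show that $L(x)\le2\|x-x_*\|$ near $x_*$, which proves the last assertion. Otherwise the inequality fails along an analytic curve $\xi(\tau)$, $\tau>0$, with $\xi(0)=x_*$. On this curve $F\ne0$, since $L$ vanishes at solutions. Let $i$ and $j$ be the orders of vanishing of $\xi-x_*$ and $F\circ\xi$ at $0$. Then $1\le i\le j<\infty$. For $s=-\tau\xi'(\tau)/j$,

$$F(\xi)+F'(\xi)s=F(\xi)-\frac\tau j\,\frac{d}{d\tau}F(\xi)=O(\tau^{j+1}),\qquad\|s\|=\Big(\frac ij+o(1)\Big)\|\xi-x_*\|.$$

This is a contradiction for small $\tau$.

Now take a small closed ball $\mathcal B$ about $x_*$ and apply what we just proved at every solution in $\mathcal B$. By compactness, $\psi(\tau)=\sup\{L(x):x\in\mathcal B,\ \|F(x)\|\le\tau\}$ tends to $0$ with $\tau$. Its graph near $0$ is globally subanalytic, so $\psi(\tau)=O(\tau^{1/\mu})$ for some $\mu\ge2$. □

**Application to Newton–LSQR methods.** Started from zero, LSQR [19] produces the minimizer $s^{(j)}$ of $\|F(x_k)+J_ks\|$ over $\mathcal K_j=\operatorname{span}\{(J_k^*J_k)^id(x_k):0\le i<j\}$. We stop at the first $s^{(j)}$ that meets the tolerance $\eta_k$ or is a least-squares solution. We use it as $s_k^{\rm IN}$ if its relative residual is at most $\eta_{\max}$. Otherwise (1.2) cannot be satisfied, and the fallback in step 2 applies. Hanke [15] exploited the regularizing effect of this stopping rule for ill-posed problems, and the estimate below is in the same spirit.

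**COROLLARY 2.4.** *If $0<\eta_{\min}\le\eta_k\le\eta_{\max}$, these steps are short, with $M=2$ and $\eta_0=\eta_{\min}/2$. Hence, if $F$ is analytic, an infinite run of Algorithm DL using them converges to any limit point that solves (1.1).*

*Proof.* Write $y=-F(x_k)$, $z_i=y-J_ks^{(i)}$, and $\zeta_i=J_k^*z_i$, and let $j$ be the stopping index. Each $\zeta_i$ lies in $\mathcal K_{i+1}$ and is orthogonal to $\mathcal K_i$. So $\zeta_0,\dots,\zeta_{j-1}$ is an orthogonal basis of $\mathcal K_j$. For $i<j$, the same orthogonality gives $\langle z_i,y\rangle=\|z_i\|^2$ and $\langle z_i,z_j\rangle=\|z_j\|^2$.

Suppose that $\|y-J_ks\|\le\eta_0r_k$. Then $s^{(j)}$ satisfies (1.2). For $i<j$ we have $\|y-J_ks\|\le\|z_i\|/2$, and therefore

$$0\le\langle\zeta_i,s^{(j)}\rangle=\|z_i\|^2-\|z_j\|^2\le2\big(\|z_i\|^2-\langle z_i,y-J_ks\rangle\big)=2\langle\zeta_i,s\rangle.$$

Bessel's inequality gives $\|s^{(j)}\|\le2\|s\|$. The last assertion is Theorem 2.1(d). □

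## 3. Exact rates of convergence.

In this section, $F$ is $C^\infty$ near a singular solution, which we translate to $x_*=0$. We first attach two integers to the solution and state the theorem. We then derive local estimates and give the proof.

### 3.1. The type of a solution.

Write $x=u+v$ with $u\in N$ and $v\in N^\perp$. The Hessian of $f$ at $0$ is $F'(0)^*F'(0)$. It vanishes on $N$ and is positive definite on $N^\perp$. By the implicit function theorem, $\partial_vf=0$ locally defines a smooth graph $v=h(u)$ with $h(0)=0$ and $h'(0)=0$. This graph is the Morse ravine of [6]. We use the coordinates $(u,w)$, where $w=v-h(u)$, and put

$$G(u,w)=F(u+h(u)+w),\qquad g=\tfrac12\|G\|^2,\qquad\varphi(u)=G(u,0).$$

Since $\partial_wg(u,0)=0$ and $\partial_w^2g$ is positive definite near the origin,

$$\|G(u,w)\|^2-\|\varphi(u)\|^2\asymp\|w\|^2,\qquad\|\partial_wg(u,w)\|\asymp\|w\|. \tag{3.1}$$

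We say that $x_*$ has *type* $(q,m)$ if $\|\varphi(u)\|\asymp\|u\|^m$ near $0$ for an integer $m$, the *multiplicity*, and $q$ is the lowest degree in the Taylor series of $F|_N$. Then $\varphi=\varphi_m+O(\|u\|^{m+1})$, where $\varphi_m$ is a homogeneous polynomial map of degree $m$.

Taking $w=-h(u)$ in (3.1) gives $\|F(u)\|\asymp\|u\|^m+\|h(u)\|$ for $u\in N$. Thus $2\le q\le m$ and $h(u)=O(\|u\|^q)$. If $q<m$, the term of degree $q$ in $h$ is nonzero.

We also use the condition

$$\varphi_m'(u)\text{ is injective for every }u\in N\setminus\{0\}. \tag{3.2}$$

If $\dim N=1$, then $x_*$ has a type unless $\varphi$ vanishes to infinite order, and (3.2) is automatic. This covers every isolated solution of an analytic system with $\dim N=1$.

**THEOREM 3.1.** *Let $x_*$ have type $(q,m)$, and put $\alpha=3/(2(m-q))$ if $q<m$. Consider Algorithm DL under (2.1).*

(a) *Suppose that (3.2) holds or that the steps are short. Every infinite run converging to $x_*$ converges linearly if $q=m$. If $q<m$, it satisfies*

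$$\|x_k-x_*\|=O(k^{-\alpha}),\qquad r_k=O(k^{-m\alpha}).$$

(b) *Suppose that $\dim N=1$ and $q<m$. Every infinite run converging to $x_*$ either converges linearly or satisfies*

$$\|x_k-x_*\|\asymp k^{-\alpha},\qquad r_k\asymp k^{-m\alpha},\qquad r_{k+1}/r_k\to1. \tag{3.3}$$

(c) *Suppose that $\dim N=1$, $q<m$, and (2.2) holds. Fix $\epsilon$ and the parameters of the algorithm, including the initial floor. There is $c>0$ such that every run that keeps $\delta\le\Delta$ and starts in*

$$W=\{x:\ \|x-x_*\|<c,\ \ \|F(x)\|<c\,\|x-x_*\|^q\}$$

*is infinite and satisfies (3.3). The set $W$ is open and has $x_*$ in its closure.*

*Remark* 3. An accepted step satisfying (1.2) gives $r_{k+1}\le(1-t(1-\eta_{\max}))r_k$. Under (3.3), therefore, only finitely many inexact Newton steps are accepted. This is a persistent form of the Maratos effect (see [5]).

*Remark* 4. The exponent has a simple explanation. At distance $\rho$ from $x_*$, a step of length $\ell$ tangent to the ravine lowers $\|F\|^2$ by about $\rho^{2m-1}\ell$. It also leaves the ravine by about $\rho^{q-2}\ell^2$, which raises $\|F\|^2$ by about $\rho^{2q-4}\ell^4$. The two effects balance at $\ell=\rho^\nu$, where

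$$\nu=1+\tfrac23(m-q)\in[1,m].$$

We keep this notation below.

### 3.2. Local estimates.

Assume the hypothesis of Theorem 3.1(a). We work in a small neighborhood $U$ of $0$, and the constants in this subsection do not depend on the run. For $x\in U\setminus\{0\}$, write $r=\|F(x)\|$, $\rho=r^{1/m}\le1$, and $J=F'(x)$. By (3.1), $r\asymp\|u\|^m+\|w\|$. Since $\partial_uG=\varphi'(u)+O(\|w\|)$ and $\partial_wg=\partial_vf$,

$$\|x\|\lesssim\rho,\quad\|w\|\lesssim\rho^m,\quad\|\partial_uG\|\lesssim\rho^{m-1},\quad\|\partial_ug\|\lesssim\rho^{2m-1},\quad\|d(x)\|\gtrsim\|w\|. \tag{3.4}$$

We call the set $\{\|w\|\le\|u\|^m\}$ the *valley*. In the valley $\|u\|\asymp\rho$, and outside it $\|w\|\asymp r$.

Write a step from $x$ as $s=a+h'(u)a+b$ with $a\in N$ and $b\in N^\perp$. Then $\|s\|\asymp\|a\|+\|b\|$ and $Js=G'(u,w)(a,b)$. The point $x+s$ has coordinates

$$(u+a,\ w+b-e),\qquad e=h(u+a)-h(u)-h'(u)a. \tag{3.5}$$

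Let $\bar s$ be the step with $(a,b)=(-u/m,-w)$. Euler's identity $\varphi_m'(u)u=m\varphi_m(u)$ gives

$$\|\bar s\|\lesssim\rho,\qquad F(x)+J\bar s=\varphi(u)-\tfrac1m\varphi'(u)u+O(\|u\|\|w\|+\|w\|^2)=O(\rho r). \tag{3.6}$$

In particular, $0$ is the only stationary point in a sufficiently small $U$.

In the next two lemmas, $x=x_k\in U\setminus\{0\}$, $P=P_k$, and

$$\Phi(\ell)=\|w\|\min\{\ell,\|w\|\}+\rho^{2m-1}\min\{\ell,\rho\}.$$

Note that $\Phi\lesssim r^2$.

**LEMMA 3.2.** *We have $P(s_k^{\rm IN})\gtrsim r^2$, and $P(s)\gtrsim\Phi(\|s\|)$ for all $s\in\Gamma_k$.*

*Proof.* By (2.4) and (3.4), $P(s)\gtrsim\|w\|\min\{\|s\|,\|w\|\}$ and $P(s_k^{\rm IN})\gtrsim\|w\|^2$. Outside the valley this proves the lemma, because $\|w\|\asymp r$ and $\rho^{2m-1}\min\{\ell,\rho\}\le r\min\{\ell,r\}$.

In the valley, it suffices to show that (1.2) holds and $\|s_k^{\rm IN}\|\lesssim\rho$. Indeed, then $P(s_k^{\rm IN})\gtrsim r^2$, and (2.5) gives $P(s)\gtrsim\rho^{2m-1}\|s\|$. For short steps, both facts follow from (3.6).

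Suppose instead that (3.2) holds. By homogeneity and compactness, $\|\varphi'(u)a\|\gtrsim\rho^{m-1}\|a\|$. The map $A(u)=\partial_wG(u,0)$ satisfies $\|A(u)b\|\gtrsim\|b\|$ and $A(u)^*\varphi(u)=0$. Differentiating the last identity gives $\|A(u)^*\varphi'(u)a\|\lesssim\rho^m\|a\|$. Hence

$$|\langle\varphi'(u)a,A(u)b\rangle|\lesssim\rho\,\big(\rho^{2m-2}\|a\|^2+\|b\|^2\big),$$

and so $\|G'(u,0)(a,b)\|\gtrsim\rho^{m-1}\|a\|+\|b\|$ for small $\rho$. The same bound holds for $G'(u,w)$, which differs from $G'(u,0)$ by $O(\rho^m)$. Thus $J$ is invertible and $\|J^{-1}\|\lesssim\rho^{1-m}$. It follows that (1.2) holds and $\|s_k^{\rm IN}\|\le2r\|J^{-1}\|\lesssim\rho$. □

**LEMMA 3.3.** *Let $s\in\Gamma_k$ and $\ell=\|s\|$.*

(i) *If $\ell\lesssim\rho$, then $\|b\|^2\lesssim\Phi(\ell)$.*

(ii) *There is a constant $\kappa\in(0,1]$ such that $s$ is not poor if $\ell\le\kappa\rho^\nu$.*

*Proof.* (i) Since $P(s)\ge0$, (3.1) and (3.4) give

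$$\|Js\|^2\le-2\langle F(x),Js\rangle\lesssim\rho^{2m-1}\ell+\|w\|\|b\|.$$

Also $\|b\|\lesssim\|\partial_wG\,b\|\lesssim\|Js\|+\rho^{m-1}\ell$. Using $\ell\lesssim\rho$, we obtain

$$\|b\|^2\lesssim\rho^{2m-1}\min\{\ell,\rho\}+\|w\|\|b\|.$$

If $\ell\le\|w\|$, use $\|b\|\lesssim\ell$ in the last term. Otherwise, Young's inequality lets us replace that term by $\|w\|^2$.

(ii) Let $\ell\le\kappa\rho^\nu$ with $\kappa\le1$, and write $\Phi=\Phi(\ell)$. The implied constants below are independent of $\kappa$. We have $\ell\le\kappa\rho$, and hence

$$(\rho^{m-1}\ell)^2\le\kappa\rho^{2m-1}\ell\le\kappa\Phi. \tag{3.7}$$

Put $E=G(u+a,w+b)-F(x)-Js$. By (i), $\|b\|\lesssim r$. Thus $\|\partial_u^2G\|\lesssim\rho^{m-2}$ on the segment from $(u,w)$ to $(u+a,w+b)$. The other second derivatives are bounded and $\|b\|\lesssim\ell$, so

$$\|E\|\lesssim\rho^{m-2}\ell^2+\ell\|b\|\lesssim r.$$

Since $\|F(x)+Js\|\le r$, part (i) and (3.7) give

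$$\|G(u+a,w+b)\|^2-\|F(x)+Js\|^2\lesssim r\|E\|\lesssim\rho^{2m-2}\ell^2+\rho^m\ell\|b\|\lesssim\kappa^{1/2}\Phi. \tag{3.8}$$

Next, $\|e\|\lesssim\rho^{q-2}\ell^2$. Therefore

$$\|e\|\lesssim\kappa\ell,\qquad\|e\|^2\lesssim\kappa^3\rho^{2q-4+3\nu}\ell=\kappa^3\rho^{2m-1}\ell\le\kappa^3\Phi.$$

It follows that $\|w\|\|e\|\lesssim\kappa\Phi$: use the first bound if $\ell\le\|w\|$, and otherwise use the second bound with $\|w\|^2\le\Phi$. By (3.5) and the bound on $\partial_wg$ in (3.1),

$$\|F(x+s)\|^2-\|G(u+a,w+b)\|^2\lesssim(\|w\|+\|b\|+\|e\|)\|e\|\lesssim\kappa\Phi. \tag{3.9}$$

Put $R=\|F(x)+Js\|$ and $p=\mathit{pred}_k(s)$, so that $P(s)=p(2R+p)$. Add (3.8) and (3.9) and apply Lemma 3.2. For a small enough constant $\kappa$,

$$\|F(x+s)\|^2\le R^2+(1-\bar t)^2P(s)\le\big(R+(1-\bar t)p\big)^2.$$

This says that $\mathit{ared}_k(s)\ge\bar t\,p$. □

### 3.3. Proof of Theorem 3.1.

A subscript $k$ marks the quantities of section 3.2 for $x_k$ and $s_k$.

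*Part* (a). Apply (2.7) with $\sigma_k=\kappa\rho_k^\nu$, as Lemma 3.3 permits. Since $\rho_k\to0$, there is $K$ such that

$$x_k\in U,\qquad\|s_k\|\ge\min\{\beta\kappa\rho_k^\nu,\|s_k^{\rm IN}\|\}\qquad(k\ge K). \tag{3.10}$$

If $\|s_k\|\ge\|s_k^{\rm IN}\|$, then $P_k(s_k)\gtrsim r_k^2$ by (2.5) and Lemma 3.2. Otherwise $\|s_k\|\gtrsim\rho_k^\nu\ge r_k\gtrsim\|w_k\|$, and we use Lemma 3.2 directly. In both cases,

$$P_k(s_k)\gtrsim\rho_k^{2m-1+\nu}+\|w_k\|^2.$$

Moreover, $\|s_k\|\le\|x_k\|+\|x_{k+1}\|\lesssim\rho_k$, so Lemmas 3.2 and 3.3(i) give $\|b_k\|^2\lesssim P_k(s_k)$. By (2.6),

$$r_k^2-r_{k+1}^2\gtrsim\rho_k^{2m-1+\nu}+\|w_k\|^2+\|b_k\|^2\qquad(k\ge K), \tag{3.11}$$

with a constant independent of the run. Using (2.6) with $\mu=m$, we get $\rho_k-\rho_{k+1}\gtrsim\rho_k^\nu$. Now $\nu=1$ if $q=m$, and $1/(\nu-1)=\alpha$ if $q<m$. Part (a) follows from (2.8) and $\|x_k\|\lesssim\rho_k$.

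*Part* (b). Identify $N$ with $\mathbb R$, and put $y_k=|u_k|^{q/2}$. All indices below are at least $K$.

*Step 1: bounds on the decrease of $y_k$.* We have $h(u)=h_qu^q+\tilde h(u)$, where $h_q\ne0$ and $\tilde h''(u)=O(|u|^{q-1})$. Suppose that $|u_{k+1}|<|u_k|$, and put $z=u_{k+1}/u_k\in(-1,1)$. Then

$$z^q-1-q(z-1)=(1-z)\sum_{i=1}^{q-1}(1-z^i)\ge(1-z)^2.$$

So the contribution of $h_qu^q$ to $e_k$ has norm at least $\|h_q\||u_k|^{q-2}a_k^2$. The contribution of $\tilde h$ is $O(|u_k|^{q-1}a_k^2)$. For small $U$, this gives $\|e_k\|\gtrsim|u_k|^{q-2}a_k^2\gtrsim(y_k-y_{k+1})^2$. Whether or not $|u_k|$ decreases, we therefore have

$$y_k-y_{k+1}\lesssim\|e_k\|^{1/2}.$$

By (3.5), $e_k=w_k+b_k-w_{k+1}$. Hence $\|e_k\|\lesssim r_k$, and summing (3.11) gives $\sum_{j\ge k}\|e_j\|^2\lesssim r_k^2$. With Hölder's inequality, we obtain

$$y_k-y_{k+1}\lesssim r_k^{1/2},\qquad y_k-y_{k+i}\lesssim i^{3/4}r_k^{1/2}\quad(i\ge1). \tag{3.12}$$

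*Step 2: the two alternatives.* By (3.11), there is a constant $\chi<1$ such that $r_{j+1}\le\chi r_j$ whenever $x_j$ is outside the valley. Suppose that $i>k$ and that no $x_j$ with $k<j<i$ is in the valley. Summing the first bound in (3.12) as a geometric series gives

$$y_k-y_i\le C_1r_k^{1/2},$$

where $C_1$ is independent of the run. Call a point *low* if $0<r\le|u|^q/(4C_1^2)$. If $x_k$ is low, then for such $i$,

$$y_i\ge y_k/2>0. \tag{3.13}$$

In the valley, $r\asymp|u|^m$, and $m>q$. After shrinking $U$, we may thus assume that every nonzero valley point is low.

If no $x_k$ with $k\ge K$ is low, none is in the valley, and the convergence is linear. Assume from now on that some such $x_k$ is low. Since $y_i\to0$, (3.13) forces a later iterate into the valley. That iterate is again low, so there are infinitely many valley iterates. If $x_k$ is the last valley iterate before $x_i$, then (3.13) gives $|u_i|\gtrsim|u_k|\asymp\rho_k\ge\rho_i$. Consequently,

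$$|u_i|\asymp\|x_i\|\asymp\rho_i\quad\text{for all large }i. \tag{3.14}$$

*Step 3: the lower bound.* If $i\le c_1\rho_k^{-1/\alpha}$, then $i^{3/4}r_k^{1/2}\le c_1^{3/4}\rho_k^{q/2}$. By (3.12) and (3.14), a small enough constant $c_1$ ensures $y_{k+i}\ge y_k/2$. Thus, for large $k$,

$$\rho_{k+i}\gtrsim\rho_k\qquad\text{whenever }0\le i\le c_1\rho_k^{-1/\alpha}. \tag{3.15}$$

Given a large $j$, let $k$ be the first index with $\rho_k\le(c_1/j)^\alpha$. This index tends to infinity with $j$. Applying (3.15) to the single step from $k-1$ gives $\rho_k\gtrsim\rho_{k-1}>(c_1/j)^\alpha$. If $j\le k$, then $\rho_j\ge\rho_k$. If $j>k$, then $j-k\le j\le c_1\rho_k^{-1/\alpha}$, and (3.15) gives $\rho_j\gtrsim\rho_k$. In both cases $\rho_j\gtrsim j^{-\alpha}$. Together with (a) and (3.14), this proves the first two assertions of (3.3).

*Step 4: the residual ratio.* By (3.14), $r_k^{1/2}=o(y_k)$, so (3.12) gives $y_{k+1}\ge(1-o(1))y_k$. Since $\|\varphi(u)\|/|u|^m$ has a positive limit at $0$,

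$$\|\varphi(u_{k+1})\|\ge(1-o(1))\|\varphi(u_k)\|.$$

By (3.1) and (3.11), there is $c_2\in(0,1)$ with $r_{k+1}^2\le(1-c_2)r_k^2+c_2\|\varphi(u_k)\|^2$. The numbers $\omega_k=r_k^2/\|\varphi(u_k)\|^2\ge1$ are bounded, by (3.14), and they satisfy

$$\omega_{k+1}\le(1+o(1))\big((1-c_2)\omega_k+c_2\big).$$

Taking upper limits shows that $\omega_k\to1$. Hence $r_k\ge r_{k+1}\ge\|\varphi(u_{k+1})\|\ge(1-o(1))r_k$, which completes (3.3).

*Part* (c). Fix a closed ball $\mathcal B\subset U$ about $0$. If $c$ is small, (2.11) keeps every run starting in $W$ inside $\mathcal B$. We may also assume that $\beta\kappa\rho_0^\nu$ is below the initial floor. Then (3.10) and (3.11) hold with $K=0$ for as long as the run continues.

On $W$ we have $\|x\|\lesssim|u|+r\le|u|+c\|x\|^q$. For small $c$, it follows that $\|x\|\lesssim|u|$, and so $x_0$ is low. The proof of (3.13) uses only the steps before $x_i$. Applying it from $x_0$ and from each later valley iterate shows that $u_i\ne0$ for every $i$. Since $0$ is the only stationary point in $\mathcal B$, the run is infinite, and it converges to $0$ by Theorem 2.1(a). It contains a low iterate, so it satisfies (3.3).

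Finally, $W$ is open and contains the ravine points $u+h(u)$ for all small $u\ne0$. □

## 4. Examples.

The examples are in $\mathbb R^2$ with the Euclidean norm.

### 4.1. Both alternatives occur.

For integers $2\le q<m$, let $F(u,v)=(u^m,\ v-u^q)$. The only solution is $0$. It has type $(q,m)$, and (2.2) holds for every $\Delta$. By Theorem 3.1(c), the exponent $\alpha$ cannot be improved for any pair $(q,m)$.

Newton's method without globalization maps $(u,v)$ to $((1-1/m)u,\ (1-q/m)u^q)$. It converges linearly whenever $u_0\ne0$, and in particular from $W$. After its first step, each step multiplies $\|F\|$ by at most $(1-1/m)^q$. If $t\le1-(1-1/m)^q$ and $\delta$ is large enough, the Newton iterates from $x_1$ onward therefore form a linearly convergent run of Algorithm DL.

The example also shows why the floor must be allowed to fall. Start Algorithm INDL of [20] in the set $W$ corresponding to $\lambda=\delta_{\min}$, with $\delta\le\Delta$. If the run were infinite, it would satisfy (3.3). Then $s_k\to0$ would force $\|s_k\|\ge\|s_k^{\rm IN}\|$ for large $k$. By (2.5) and (2.6), this contradicts $r_{k+1}/r_k\to1$. So the run is finite. Since it can be continued as a run of Algorithm DL, Theorem 3.1(c) shows that it ends at a nonstationary point.

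### 4.2. The rate in Theorem 2.1(d) is attained.

Let $\mu\ge4$ be even, $p(u,v)=u^\mu+v^2$, and $F=(p,0)$. Then $\|F(x)\|\gtrsim\|x\|^\mu$ near $0$, but the solution has no type. Take $t=\frac14$, $\bar t=\frac34$, $\beta=\frac12$, and $\hat d_k=d(x_k)$. The LSQR step and the Cauchy point both equal $-p\nabla p/\|\nabla p\|^2$.

Suppose that $u>0$ is small and $2|v|=\mu u^{\mu-1}$. By the intermediate value theorem, there is $\tau\in(\frac12,1)$ with

$$2\tau-1=(1-\tau\mu u^{\mu-2})^{\mu-1},$$

and $\tau\to1$ as $u\to0$. The step $s=-\tau\nabla p$ lies on the dogleg curve and preserves the relation $2|v|=\mu u^{\mu-1}$. It has $\mathit{pred}=8\tau v^2$ and $\mathit{ared}=(4+o(1))v^2$, so it is both accepted and poor. The floor falls to at most $\|s\|/2$, which makes the next such step admissible.

With small $u_0$ and a small initial floor, we obtain a run with $u_{k+1}=u_k-\tau_k\mu u_k^{\mu-1}$. Hence $\|x_k\|\asymp k^{-1/(\mu-2)}$.

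### 4.3. Convergence needs an additional hypothesis.

Let $F(u,v)=(u^2(1-u)^2,\ v)$. Put $x_k=(0,2^{-k})$ for even $k$ and $x_k=(1,2^{-k})$ for odd $k$. Each step satisfies (1.2) with $\eta_k=\frac12$, and $\mathit{ared}_k=\mathit{pred}_k$. With $\delta=2$, this is a run of both Algorithm DL and Algorithm INDL. It has two limit points, each an isolated solution of type $(2,2)$. Thus (2.2) cannot be omitted from Theorem 2.1(c), and shortness cannot be omitted from Theorem 2.1(d).

## 5. Concluding summary.

Section 2 extends the convergence theorem of [20] to singular solutions under the same angle condition. The iterates converge to a limit point that solves (1.1) in two new situations. In one, the solution is isolated and (2.2) holds for a bound on the radii. In the other, $F$ is analytic and the inexact Newton steps are short. LSQR with forcing terms bounded away from zero supplies such steps, at the cost of products with the adjoint Jacobian.

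Section 3 gives the rate, counted in accepted steps, at a solution of type $(q,m)$. Under (3.2) or with short steps, convergence is linear if $q=m$, and the error is $O(k^{-3/(2(m-q))})$ if $q<m$. For a one-dimensional null space, every convergent run that is not linear has exactly this order. Under the hypotheses of Theorem 3.1(c), no admissible choice of forcing terms, steps, or radii avoids that rate from the open set $W$. We have proved this dichotomy only for one-dimensional null spaces, and its extension to larger ones is left open.
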